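\documentclass[conference,letterpaper,onecolumn,11pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\TL{\Theta_{\mathrm{lin}}}
\def\TG{\Theta_{\mathrm{grp}}}
\def\rk{\mathrm{rk}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Shannon Capacity of Random and Quasirandom Cayley Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Shannon capacity of a Cayley graph on $\F_q$ measures how well linear codes can communicate with zero error. For a random Cayley graph of density $1/2$, the Lov\'asz theta function and the known polynomial-method bound both stop at about $\sqrt q$. We prove that with high probability the linear Shannon capacity is $q^{o(1)}$. More generally, for a random Cayley graph of density $N^{-o(1)}$ on any group of order $N$, the capacity achievable by subgroup codes is $N^{o(1)}$ with high probability.

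\smallskip
For linear codes, randomness can be replaced by a deterministic condition on the correlations between affine images of the connection set. This gives, for odd $q$, an explicit graph such that both it and its complement have linear Shannon capacity $q^{o(1)}$. For non-prime $q\equiv1\pmod 4$, it also gives self-complementary Cayley graphs with Shannon capacity $\sqrt q$ and linear Shannon capacity $q^{o(1)}$, which is impossible for prime $q$.
\end{abstract}

\section{Introduction}

The vertices of the strong power $G^n$ of a graph $G$ are the words of length $n$ over $V(G)$. Two distinct words are adjacent when they are equal or adjacent in every position. The strong product $G\boxtimes H$ of two different graphs is defined in the same way. If the edges of $G$ join the symbols that a channel may confuse, then the independent sets of $G^n$ are the codes that never cause an error. Their growth rate
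\[ \Theta(G)=\sup_n \alpha(G^n)^{1/n} \]
is the Shannon capacity of $G$~\cite{Shannon}.

The capacity of a typical graph is poorly understood. Alon~\cite{Alon} conjectured that it is $O(\log N)$ for the uniformly random graph on $N$ vertices. The best upper bound we know of has order $\sqrt N$ and comes from the Lov\'asz theta function $\vartheta$~\cite{Lovasz,Juhasz}. There is a simple obstacle at this point. The diagonal is an independent set of size $N$ in $G\boxtimes\overline G$. So an upper bound on $\alpha$ that is submultiplicative under $\boxtimes$, such as $\vartheta$ or the Haemers bound over a fixed field~\cite{Haemers}, is at least $\sqrt N$ on one of $G$ and $\overline G$.

This paper concerns codes with algebraic structure. For a Cayley graph $G=\Gamma(\F_q,S)$, Guruswami and Riazanov~\cite{GR} defined the \emph{linear Shannon capacity} $\TL(G)$ by allowing only linear codes. They gave a polynomial-method proof of the inequality
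\begin{equation}\label{eq:GR}
\TL(G)\le q^{1-|S|/(q-1)},
\end{equation}
first obtained by Calderbank, Frankl, Graham, Li and Shepp~\cite{CFGLS}, and they asked whether more information about $S$ leads to better bounds. Buys, Polak and Zuiddam~\cite{BPZ} introduced the \emph{subgroup Shannon capacity} $\TG(G)$, which allows all codes that are subgroups. Such codes underlie many lower bounds for odd cycles~\cite{dBBZ,BPZ}. Restricting the codes does not remove the obstacle above, because the diagonal is itself linear. The bound~\eqref{eq:GR} is also about $\sqrt q$ at density $1/2$.

Our main result (Theorem~\ref{thm:main}) passes this barrier and determines the exponent. For a random Cayley graph of constant density on any group of order $N$, with high probability
\[ \TG(G)\le N^{(\log\log N)^{-1+o(1)}}. \]
The weaker conclusion $\TG(G)=N^{o(1)}$ holds at every density $N^{-o(1)}$, and for finite fields this range of densities is best possible. No restriction is placed on the length of the codes.

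For linear codes we also give a deterministic version (Theorem~\ref{thm:quasi}). At a fixed density and for large $q$, a linear zero-error code of constant rate, however long, forces a correlation among boundedly many affine images of $S$. It follows that for odd $q$ and a nonsquare $\nu$, the graph joining distinct $x,y$ when $(x-y)^2-\nu$ is a square has linear capacity $q^{o(1)}$, and so does its complement. We also address the question from~\cite{GR} of when a self-complementary Cayley graph has $\TL(G)=\sqrt q$. This always holds for prime $q$~\cite{GR}. For every large non-prime $q\equiv1\pmod4$, we find such a graph with $\TL(G)=q^{o(1)}$.

The proof has two steps. The first (Theorem~\ref{thm:corr}) holds for every Cayley graph. It turns a large zero-error code into a large code on which a prescribed product function has a large mean. It uses the cancellation in the antipode formula of Aguiar and Ardila~\cite{AA}, together with an exponential bound on the number of terms that survive. The second step (Theorem~\ref{thm:box}) bounds such means on all codes of a given rate. Its analytic part is the repeated Cauchy--Schwarz argument of~\cite{BNS}, used as in the XOR lemmas of Viola and Wigderson~\cite{VW}. Nguyen~\cite{Nguyen} used Gowers norms against a similar rate-$1/2$ barrier for Reed--Solomon codes, in the setting of leakage-resilient secret sharing. The coordinates of our codes need not be in general position, and most of the work in this step goes into finding a substitute for that property.

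Several questions remain. At density $1/2$ our lower bound on $\TL$ is only $2-o(1)$, and it would be interesting to know whether $\TL$ is bounded. One can also ask whether dilates of $S$ suffice in Theorem~\ref{thm:quasi}, in place of all affine images. Our argument needs the group structure of the code, so it does not settle Alon's conjecture.

\section{Upper bound for random and quasirandom Cayley graphs}

Let $A$ be a group of order $N\ge2$ with identity $e$. Let $S\subseteq A\setminus\{e\}$ be symmetric, meaning $S=S^{-1}$, and put $S_0=S\cup\{e\}$. In the Cayley graph $G=\Gamma(A,S)$, the vertices $x,y$ are adjacent when $x^{-1}y\in S$. Logarithms are natural unless a base is shown, and implied constants are absolute.

\begin{defin}[\cite{GR,BPZ}]
A \emph{code} on a finite index set $E$ is a subgroup $C\le A^E$, and its \emph{length} is $|E|$. It is \emph{linear} if $A$ is the additive group of $\F_q$ and $C$ is an $\F_q$-subspace. It is \emph{zero-error} if it is independent in $G^{|E|}$, that is, if the identity is its only word in $S_0^E$. We write $\TG(G)$ for the supremum of $|C|^{1/n}$ over zero-error codes of all lengths $n\ge1$, and $\TL(G)$ for the same supremum over linear codes.
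\end{defin}

Thus $\TL\le\TG\le\Theta$ for Cayley graphs on $\F_q$. We call the sets $\{x,x^{-1}\}$ \emph{classes}. The \emph{random Cayley graph of density $\sigma$} is obtained by including each class other than $\{e\}$ in $S$ independently with probability $\sigma$.

\begin{thm}[Main]\label{thm:main}
Let $A$ be any group of order $N$, and let $G$ be the random Cayley graph on $A$ of density $\sigma\in(0,1)$, where $\sigma=N^{-o(1)}$ as $N\to\infty$. Put $\Lambda=\log N/\log(\sigma^{-1}\log N)$. With probability $1-o(1)$,
\[ \TG(G)\le N^{O\left((\log\log\Lambda)^3/\log\Lambda\right)}=N^{o(1)} . \]
For $A=\F_q$, the same bound therefore holds for $\TL(G)$.
\end{thm}

\begin{defin}
A symmetric set $S\subseteq\F_q\setminus\{0\}$ is \emph{$(\sigma,L,\delta)$-quasirandom} if
\begin{equation}\label{eq:quasi}
\Big|\E_{x\in\F_q}\prod_{i=1}^m\big(1_S(\ell_i(x))-\sigma\big)\Big|\le\delta
\end{equation}
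whenever $1\le m\le L$ and $\ell_1,\dots,\ell_m$ are polynomials of degree one over $\F_q$ with $\ell_i\ne\pm\ell_j$ for $i\neq j$.
\end{defin}

\begin{thm}\label{thm:quasi}
For each $0<\varepsilon\le1$ there is an integer $L=\exp\big(O(\varepsilon^{-1}\log^3(2/\varepsilon))\big)$ with the following property. If $\sigma\in(0,1)$, $q\ge(2/\sigma)^L$, and $S$ is $(\sigma,L,(\sigma/2)^L)$-quasirandom, then
\[ \TL\big(\Gamma(\F_q,S)\big)\le q^{\varepsilon}. \]
\end{thm}

The rest of this section proves these two theorems.

\subsection{From zero error to correlation}

For $h:A\to\mathbb C$ and a code $C$ on $E$, define
\[ \zeta_h(C)=\E_{c\in C}\prod_{i\in E}h(c_i), \]
with $\zeta_h(C)=1$ when $E=\emptyset$. Call $h$ a \emph{test function} if $h(e)=0$ and $h(x)=1$ for all $x\notin S_0$. Its values on $S$ are unrestricted.

\begin{thm}\label{thm:corr}
Let $h$ be a test function and let $C$ be a zero-error code of length $n$. Then there is a code $C'$ of length at most $n$ such that
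\[ |C'|\le|C|\qquad\text{and}\qquad |C'|\,|\zeta_h(C')|\ge M^{-n}|C|, \]
where $M=33\log_2N$. If $C$ is linear, we can take $C'$ linear and $M=33$.
\end{thm}

We build $C'$ from minors of $C$. For any code $C$ on $E$ and any $U\subseteq E$, let $C_U$ be the projection of $C$ to $A^U$, and let $K_U$ be the kernel of this projection. The shortened code $C/U$ is $K_U$, regarded as a code on $E\setminus U$. Thus $|C|=|C_U|\,|C/U|$.

For an ordered partition $\pi=(E_1,\dots,E_l)$ of $E$ into $|\pi|=l$ nonempty blocks, write $E_{<j}=E_1\cup\dots\cup E_{j-1}$ and define
\[ C^\pi=\prod_{j=1}^l (C/E_{<j})_{E_j}. \]
This is a code on $E$ of size $|C|$, and it is linear if $C$ is. The empty set has one ordered partition, with no blocks.

Let $\rk_C(U)$ be the number of prime factors of $|C_U|$, counted with multiplicity, and put $r=\log_2N$. In the linear case, use instead $\rk_C(U)=\dim C_U$ and $r=1$. In both cases $\rk_C$ is integer-valued and monotone, and $\rk_C(\{i\})\le r$. It is also submodular. Indeed, the kernels are normal in $C$, with $K_U\cap K_V=K_{U\cup V}$ and $K_UK_V\le K_{U\cap V}$, so $|C_{U\cup V}||C_{U\cap V}|$ divides $|C_U||C_V|$.

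Writing $x(U)=\sum_{i\in U}x_i$, consider the base polytope
\[ \mathcal B(C)=\{x\in\mathbb R^E:\ x(U)\le\rk_C(U)\text{ for all }U,\ \ x(E)=\rk_C(E)\}. \]
We use three standard facts about base polytopes of submodular functions~\cite{Edmonds,Fujishige,AA}.
\begin{enumerate}[label=(\alph*)]
\item The polytope determines the function: $\rk_C(U)=\max_{x\in\mathcal B(C)}x(U)$.
\item Let $w\in\mathbb R^E$, and let $\pi(w)=(E_1,\dots,E_l)$ list the level sets of $w$ in decreasing order of value. The face of $\mathcal B(C)$ maximizing $\langle w,\cdot\rangle$ is the base polytope of the function
\[ U\mapsto\sum_j\big(\rk_C(E_{<j}\cup(U\cap E_j))-\rk_C(E_{<j})\big). \]
In our notation, this face is $\mathcal B(C^{\pi(w)})$.
\item Each vertex has integer coordinates in $[0,r]$, and each edge is parallel to a difference of two standard basis vectors.
\end{enumerate}

There are at least $n!$ ordered partitions of an $n$-element set, which is too many for our purpose. The next lemma reduces their number to an exponential. The first half of its proof is the antipode formula of~\cite{AA}, adapted to codes. The second half encodes faces by degree sequences, an idea that also appears in Postnikov's work on root polytopes~\cite{Postnikov}.

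\begin{lem}\label{lem:antipode}
For every code $C$ of length $n$ and every $h:A\to\mathbb C$,
\[ \Big|\sum_\pi(-1)^{|\pi|}\zeta_h(C^\pi)\Big|\le\big(16(r+1)\big)^n\max_\pi|\zeta_h(C^\pi)|. \]
\end{lem}

\begin{IEEEproof}
We may assume $n\ge1$. We first show that the code $C^\pi$ depends only on the face $\mathcal B(C^\pi)$.

Suppose that $\pi'$ is obtained by splitting blocks of $\pi$ into consecutive blocks, and that $\pi$ and $\pi'$ give the same face. By (a), the codes $C^\pi$ and $C^{\pi'}$ have the same rank function. Since $C^{\pi'}$ is a direct product over the blocks of $\pi'$, we get
\[ \rk_{C^\pi}(E)=\sum_{V\in\pi'}\rk_{C^\pi}(V). \]
The inclusion $C^\pi\le\prod_{V\in\pi'}(C^\pi)_V$ is therefore an equality, and so $(C^\pi)^{\pi'}=C^\pi$. The definition gives $(C^\pi)^{\pi'}=C^{\pi'}$. Hence $C^{\pi'}=C^\pi$.

For a nonempty face $F$ of $\mathcal B(C)$, the vectors $w$ whose maximizing face is exactly $F$ form a relatively open convex cone $W_F$ of dimension $n-\dim F$. Along a segment in $W_F$, the partition $\pi(w)$ changes at finitely many points. At each such point $w_0$, the nearby partitions are obtained by splitting blocks of $\pi(w_0)$. By (b) and the preceding paragraph, $C^{\pi(w)}$ is constant on $W_F$.

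The cone $W_F$ is the disjoint union of the relatively open cones $\{w:\pi(w)=\pi\}$, taken over all $\pi$ with $\mathcal B(C^\pi)=F$. The cone of $\pi$ has dimension $|\pi|$. Additivity of the compactly supported Euler characteristic gives
\[ \sum_{\pi:\ \mathcal B(C^\pi)=F}(-1)^{|\pi|}=(-1)^{n-\dim F}. \]
Thus each nonempty face contributes one term $\pm\zeta_h(C^\pi)$ to the sum in the lemma.

It remains to count faces. Choose a vertex $v$ of $F$ and $\dim F$ edges of $F$ at $v$ with linearly independent directions. By (c), these directions, oriented away from $v$, can be scaled to be differences of standard basis vectors. Let $y$ be their sum. For small $\theta>0$, the point $v+\theta y$ lies in the relative interior of $F$, so the pair $(v,y)$ determines $F$. There are at most $(r+1)^n$ choices of $v$. The vector $y$ is a difference of two nonnegative integer vectors, each with coordinate sum at most $n$. So there are at most $\binom{2n}{n}^2\le16^n$ choices of $y$.
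\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:corr}]
Write $\zeta=\zeta_{-h}$, so that $|\zeta|=|\zeta_h|$. The function $1-h$ vanishes outside $S_0$ and equals $1$ at $e$. Since $C$ is zero-error,
\begin{equation}\label{eq:zero}
\sum_{U\subseteq E}\zeta(C_U)=\E_{c\in C}\prod_{i\in E}\big(1-h(c_i)\big)=\frac1{|C|}.
\end{equation}
Every shortened code $C/R$ is zero-error too, so it satisfies the same identity.

For $R\subseteq E$, put $\eta(R)=\sum_\pi(-1)^{|\pi|}\zeta((C_R)^\pi)$, where $\pi$ runs over the ordered partitions of $R$. For every $V\subseteq E$,
\begin{equation}\label{eq:inverse}
\sum_{R\subseteq V}\eta(R)\,\zeta\big((C/R)_{V\setminus R}\big)=
\begin{cases}1,&V=\emptyset,\\0,&V\ne\emptyset.\end{cases}
\end{equation}
To see this for $V\ne\emptyset$, note that the term $R=V$ equals $\eta(V)$. Each ordered partition of $V$ arises exactly once by appending the block $V\setminus R$ to an ordered partition of some $R\subsetneq V$. As $\zeta$ is multiplicative over direct products, the remaining terms sum to $-\eta(V)$.

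Sum~\eqref{eq:inverse} over $V$ and apply~\eqref{eq:zero} to each $C/R$. This gives $1=\sum_R\eta(R)/|C/R|$, or equivalently
\[ |C|=\sum_{R\subseteq E}|C_R|\,\eta(R). \]
Choose $C'$ to maximize $|C'|\,|\zeta(C')|$ among all the codes $(C_R)^\pi$. Each such code has size $|C_R|\le|C|$. By Lemma~\ref{lem:antipode},
\[ |C|\le\sum_{R\subseteq E}\big(16(r+1)\big)^{|R|}\,|C'|\,|\zeta(C')|=(16r+17)^n\,|C'|\,|\zeta_h(C')|. \]
Since $16r+17\le33r=M$, the theorem follows.
\end{IEEEproof}

\subsection{Isolating small sets of coordinates}

We next show that every code of rate at least $4/k$ has many small sets of coordinates that can be varied independently of one another in several ways. Fix an integer $k\ge5$ and set
\begin{gather*}
b=4k,\qquad \kappa=16k\log k,\qquad t=\lceil\log_2(8\kappa)\rceil,\qquad s=tb,\qquad K=\lfloor2\kappa\rfloor+1,\\
\tau=\frac1{2b^t},\qquad \gamma=\frac12(2t)^{-4t\kappa},\qquad \beta=\frac{\gamma\tau^K}{kK},\qquad J=K2^s,\qquad L_0=\frac{k2^s}{\beta}.
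\end{gather*}
These parameters depend only on $k$, and they satisfy
\begin{equation}\label{eq:params}
2^k\le J\le L_0=\exp\big(O(k\log^3k)\big).
\end{equation}

Let $E(\lambda)$ denote the random subset of $E$ that contains each element independently with probability $\lambda$. Call a family $\D\subseteq2^E$ \emph{large} if it is closed under taking subsets and $\Pr[E(1/k)\in\D]\ge1/k$. The next two lemmas are in the spirit of Talagrand's concentration inequalities~\cite{Talagrand}. The first is proved by Marton's coupling method~\cite{Marton}.

\begin{lem}\label{lem:coupling}
Let $\D$ be large and $\lambda\le1/(2k)$. The least number of elements that must be deleted from $E(\lambda)$ to obtain a member of $\D$ has expectation at most $4\log k$.
\end{lem}

\begin{IEEEproof}
Let $U'$ have the distribution of $E(1/k)$ conditioned on lying in $\D$. Order $E$, and let $p_j$ be the conditional probability that $j\in U'$, given the decisions on earlier elements. Using independent uniform variables $\theta_j\in[0,1]$, generate $U'$ by including $j$ when $\theta_j\le p_j$. The set $U=\{j:\theta_j\le\lambda\}$ is distributed as $E(\lambda)$.

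Let $d(\cdot\|\cdot)$ denote binary relative entropy. The chain rule gives
\[ \sum_j\E\,d(p_j\|1/k)=-\log\Pr[E(1/k)\in\D]\le\log k. \]
For $x\le y$ we have $d(x\|y)\ge(y-x)^2/(2y)$. So $d(p_j\|1/k)\ge1/(8k)$ whenever $p_j<\lambda$. Consequently
\[ \E|U\setminus U'|\le\lambda\sum_j\Pr[p_j<\lambda]\le8k\lambda\log k\le4\log k. \]
Deleting $U\setminus U'$ from $U$ leaves a subset of $U'$, which belongs to $\D$.
\end{IEEEproof}

A \emph{random labelling} of $E$ gives each element a uniform color in $\{1,\dots,s\}$ and marks it with probability $\tau$, with all choices independent. Let $T_a$ be the set of elements that have color $a$ or are marked.

\begin{lem}\label{lem:label}
For each large family $\D$ there is a fixed set $P\subseteq E$ with $|P|\le2\kappa$ such that a random labelling satisfies
\[ \Pr[\,T_a\setminus P\in\D\text{ for all }a\,]\ge\gamma. \]
If membership in $\D$ does not depend on the elements of a set $H$, we can take $P$ disjoint from $H$.
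\end{lem}

\begin{IEEEproof}
A \emph{trial} gives each element one of $b$ colors uniformly and flags it with probability $1/b$, all independently. For each color, the elements that have this color or are flagged form a set distributed as $E(\lambda)$, with $\lambda\le2/b=1/(2k)$. From each of these $b$ sets, delete as few elements as possible to obtain a member of $\D$, breaking ties by a fixed rule. Let $Z$ be the union of the deleted sets. Then $Z\cap H=\emptyset$, and $\E|Z|\le4b\log k=\kappa$ by Lemma~\ref{lem:coupling}. Define
\[ P=\{j:\Pr[j\in Z]\ge1/2\}. \]
This set is disjoint from $H$ and has at most $2\kappa$ elements.

Run $t$ independent trials, producing $Z_1,\dots,Z_t$. The expected size of $(\bigcap_uZ_u)\setminus P$ is at most $2^{1-t}\kappa\le1/4$. By Markov's inequality, with probability at least $1/2$ we have both
\begin{equation}\label{eq:trials}
\bigcap_uZ_u\subseteq P\qquad\text{and}\qquad\sum_u|Z_u|\le4t\kappa.
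\end{equation}

Now let each element $j$ independently choose a uniform trial $u_j$ and toss a fair coin. Its final color is the pair consisting of $u_j$ and its color in trial $u_j$. It is marked if its coin shows heads and it is flagged in every trial. The result is a random labelling.

Fix trials satisfying~\eqref{eq:trials}. With probability at least $(2t)^{-4t\kappa}$, every $j\in(\bigcup_uZ_u)\setminus P$ tosses tails and chooses a trial with $j\notin Z_{u_j}$. Suppose this happens, and let $a=(u,a')$ be a final color. Each element of $T_a\setminus P$ lies outside $Z_u$, and in trial $u$ it either has color $a'$ or is flagged. Hence $T_a\setminus P\in\D$.
\end{IEEEproof}

\begin{lem}\label{lem:clusters}
Let $C$ be a code on $E$ of length $n\ge1$ with $|C|\ge N^{4n/k}$. There are sets $T_1,\dots,T_s$ with union $E$, pairwise disjoint sets $P_1,\dots,P_d\subseteq\bigcap_aT_a$, and indices $i_\mu\in P_\mu$, such that:
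\begin{enumerate}[label=(\roman*)]
\item $d\ge\beta n$, and $|P_\mu|\le K$ for every $\mu$;
\item for all $a$ and $\mu$, the codewords that equal $e$ on $T_a\setminus P_\mu$ take at least $N^{1/k}$ values at coordinate $i_\mu$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $N^{\phi(i,U)}$ be the number of values taken at coordinate $i$ by the codewords that equal $e$ on $U$. Then $\phi(i,U)$ lies in $[0,1]$, is nonincreasing in $U$, and vanishes for $i\in U$. Moreover,
\[ \sum_{i\in E}\phi(i,U)\ge\log_N|C/U|\ge4n/k-|U|. \]

We choose candidate sets $P_\mu$ one at a time, using an averaging step familiar from contention resolution for matroids~\cite{CVZ}. Let $H$ be the union of the sets chosen so far, and suppose $|H|\le n/k$. Then $\sum_i\E\,\phi(i,H\cup E(1/k))\ge2n/k$. So for some $i_\mu$, necessarily outside $H$, this expectation is at least $2/k$. Since $\phi\le1$, the family
\[ \D_\mu=\{U\subseteq E:\phi(i_\mu,H\cup U)\ge1/k\} \]
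is large. Take the set $P$ given by Lemma~\ref{lem:label}, disjoint from $H$, and put $P_\mu=P\cup\{i_\mu\}$. Continue until $|H|>n/k$. This produces at least $n/(kK)$ disjoint candidates of size at most $K$.

Now take a single random labelling. Keep $P_\mu$ if all of its elements are marked and $T_a\setminus P_\mu\in\D_\mu$ for every $a$. The first condition depends only on the labels in $P_\mu$, and the second only on the labels outside $P_\mu$. So each candidate is kept with probability at least $\tau^K\gamma$, and some labelling keeps at least $\beta n$ of them. The kept sets lie in every $T_a$, and they satisfy (ii) by the monotonicity of $\phi$.
\end{IEEEproof}

\subsection{Bounding the correlation}

\begin{defin}
A \emph{box} consists of an integer $1\le m\le K$, a point $z\in A^m$, and subgroups $X_1,\dots,X_s\le A^m$, each of whose projections to the first coordinate has size at least $N^{1/k}$. It is a \emph{line box} if $A=\F_q$ and each $X_a$ is the $\F_q$-span of a vector with no zero entry.
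\end{defin}

For a complex function $g$ and $\omega\in\{0,1\}^s$, let $g_\omega=g$ if $\omega$ has even weight, and $g_\omega=\overline g$ otherwise. Given a box, choose $x_a^0,x_a^1\in X_a$ independently and uniformly for all $a$, and put $v^\omega=z\,x_1^{\omega_1}\cdots x_s^{\omega_s}$. For $g:A\to\mathbb C$, define
\begin{equation}\label{eq:box}
\Box(g)=\E\prod_{\omega\in\{0,1\}^s}\prod_{j=1}^m g_\omega(v_j^\omega).
\end{equation}
This product has at most $J$ factors. Averaging first over $x_1^0,x_1^1$ gives a squared absolute value, so $\Box(g)$ is real and nonnegative.

\begin{thm}\label{thm:box}
Suppose that $|g|\le1$ and $\Box(g)\le\delta\le1$ for every box. Then every code $C$ of length $n\geq 1$ with $|C|\ge N^{4n/k}$ satisfies
\[ |\zeta_g(C)|\le\delta^{\beta n/2^s}. \]
For linear codes, the hypothesis is needed only for line boxes.
\end{thm}

\begin{IEEEproof}
We use the following standard consequence of $s$ applications of Cauchy--Schwarz (see~\cite{BNS} or~\cite[Appendix~B]{GT}). Let $y_1,\dots,y_s$ be independent random variables with finite ranges. Let $F,f_1,\dots,f_s$ be functions of them, where $|f_a|\le1$ and $f_a$ does not depend on $y_a$. Then
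\begin{equation}\label{eq:CS}
\Big|\E\,F\prod_af_a\Big|^{2^s}\le\E\prod_{\omega\in\{0,1\}^s}F_\omega(y_1^{\omega_1},\dots,y_s^{\omega_s}),
\end{equation}
where $y_a^0,y_a^1$ are independent copies of $y_a$.

Apply Lemma~\ref{lem:clusters}, and let $Y_{a,\mu}$ be the subgroup of codewords that equal $e$ on $T_a\setminus P_\mu$. Choose $c\in C$ and all $y_{a,\mu}\in Y_{a,\mu}$ independently and uniformly, and put $y_a=(y_{a,1},\dots,y_{a,d})$. The word
\[ x=c\,(y_{1,1}\cdots y_{1,d})\cdots(y_{s,1}\cdots y_{s,d}) \]
is uniform in $C$.

A coordinate $j$ outside $\bigcup_\mu P_\mu$ lies in some $T_a$, and then $x_j$ does not depend on $y_a$. A coordinate $j\in P_\mu$ lies in $T_a\setminus P_{\mu'}$ for every $a$ and every $\mu'\ne\mu$, so
\[ x_j=(c\,y_{1,\mu}\cdots y_{s,\mu})_j. \]
Fix $c$ and apply~\eqref{eq:CS} with $F=\prod_\mu\prod_{j\in P_\mu}g(x_j)$, collecting the other factors $g(x_j)$ into the functions $f_a$. Different values of $\mu$ involve disjoint sets of independent variables. So the right side of~\eqref{eq:CS} is a product of $d$ expressions of the form~\eqref{eq:box}. The $\mu$-th box is obtained by projecting $c,Y_{1,\mu},\dots,Y_{s,\mu}$ to $P_\mu$, with $i_\mu$ as first coordinate. The product is at most $\delta^d\le\delta^{\beta n}$. Taking $2^s$-th roots and averaging over $c$ proves the bound.

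If $C$ is linear, first replace each $Y_{a,\mu}$ by a one-dimensional subspace that does not vanish at $i_\mu$. If this subspace vanishes at some $j\in P_\mu$, then $x_j$ does not depend on $y_a$, and we move $g(x_j)$ from $F$ into $f_a$ for one such $a$. The coordinates that remain form line boxes.
\end{IEEEproof}

Theorems~\ref{thm:corr} and~\ref{thm:box} combine into a finite criterion that controls codes of all lengths.

\begin{cor}\label{cor:criterion}
Let $h$ be a test function with $|h|\le B$, where $B\ge1$, and let $M=33\log_2N$. Suppose that $MB\le N^{1/k}$ and that $\Box(h/B)\le(MB)^{-L_0}$ for every box. Then $\TG(G)\le N^{5/k}$. For $A=\F_q$, the same statement holds for $\TL(G)$, with $M=33$ and only line boxes.
\end{cor}

\begin{IEEEproof}
Suppose that a zero-error code $C$ of length $n$ has $|C|>N^{5n/k}$. Let $C'$ be given by Theorem~\ref{thm:corr}, and let $n'\le n$ be its length. Since $|\zeta_h(C')|\le B^n$, we have $|C'|\ge|C|/(MB)^n\ge N^{4n/k}$. Thus $n'\ge4n/k$, and Theorem~\ref{thm:box} applies to $C'$. It gives
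\[ |\zeta_{h/B}(C')|\le(MB)^{-L_0\beta n'/2^s}=(MB)^{-kn'}\le(MB)^{-4n}. \]
But $|C'|\le|C|$, so Theorem~\ref{thm:corr} also gives $|\zeta_{h/B}(C')|\ge(MB)^{-n}$. This is a contradiction.
\end{IEEEproof}

\subsection{Choosing the test function}

A real test function has $\zeta_h\ge1-|S_0|/N$ on the repetition code $\{(x,x)\}$. To obtain cancellation when coordinates repeat, we use complex values.

Put $B=2/\sigma$. Let $\xi=B\exp(\mathrm i\theta)$, where $\theta$ has density
\[ 1-\frac{2(1-\sigma)}{\sigma}\sum_{l\ge1}B^{-l}\cos(l\theta) \]
with respect to the uniform probability measure on $[0,2\pi)$. This is a probability density, since the subtracted term has mean zero and absolute value at most $2(1-\sigma)/(2-\sigma)<1$. By orthogonality, $\E\,\xi^l=1-1/\sigma$ for all $l\ge1$.

Given $S$, define a random test function $h$, constant on classes, by assigning an independent copy of $\xi$ to each class in $S$. Then $|h|\le B$, and
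\begin{equation}\label{eq:moments}
\E\big[h(x)^l\mid S\big]=1-\frac{1_S(x)}{\sigma}\qquad(x\ne e,\ l\ge1).
\end{equation}
The same identity holds for $\overline h$. Put $g=h/B$.

We will use McDiarmid's inequality~\cite{McDiarmid}: if a real function of independent variables changes by at most $c_i$ when its $i$-th variable changes, then it exceeds its mean by $\lambda>0$ with probability at most $\exp(-2\lambda^2/\sum_ic_i^2)$. For a fixed box and a class $o$, let $p_o$ be the probability that some entry $v_j^\omega$ lies in $o$. Then $\sum_op_o\le J$, and changing $h$ on $o$ changes $\Box(g)$ by at most $2p_o$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The assumption on $\sigma$ gives $\Lambda\to\infty$. Take the largest $k$ for which $L_0\le\sqrt\Lambda$. By~\eqref{eq:params},
\[ k=\Omega\big(\log\Lambda/(\log\log\Lambda)^3\big)\qquad\text{and}\qquad kL_0=o(\Lambda). \]
Put $Q=N^{1/k}$. For large $N$, each of $k,s,K,J$ is at most $\sqrt{\log N}$, and so $Q\ge\exp(\sqrt{\log N})$.

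Choose $S$ and $h$ together. The values of $h$ on different classes are independent, and~\eqref{eq:moments} gives $\E\,g(x)^l=0$ for all $x\ne e$ and $l\ge1$. This also holds for $x=e$, since $g(e)=0$.

Fix a box. Call a class $o$ \emph{heavy} if $p_o>Q^{-1/2}$. There are at most $JQ^{1/2}$ heavy classes, and they depend only on the box. Condition on the values of $h$ on them.

Consider the entry $v=v_1^{(0,\dots,0)}$. For any $a$, if all variables of the box except $x_a^0$ are fixed, then $v$ is uniform on a set of size at least $Q$. So its class is heavy with probability at most $2JQ^{-1/2}$. If $\omega\ne0$, choose $a$ with $\omega_a=1$. Then $v_j^\omega$ does not depend on $x_a^0$, and it lies in the class of $v$ with probability at most $2/Q$.

Outside these events, which have total probability at most $4JQ^{-1/2}$, the class of $v$ contributes a factor $g(v)^l$ to~\eqref{eq:box}, with $l\ge1$ and no conjugates. Over the choice of $h$, this factor has mean zero and is independent of the other factors. Hence the conditional mean of $\Box(g)$ is at most $4JQ^{-1/2}$.

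Summing over the classes that are not heavy, we have $\sum_o(2p_o)^2\le4JQ^{-1/2}$. McDiarmid's inequality now gives
\[ \Pr\big[\Box(g)>4JQ^{-1/2}+Q^{-1/8}\big]\le\exp\big(-Q^{1/4}/(2J)\big). \]
Every subgroup of $A^m$ with $m\le K$ is generated by at most $K\log_2N$ elements. The number of boxes is therefore at most
\[ KN^K\cdot N^{sK^2\log_2N}=\exp\big((\log N)^{O(1)}\big). \]
By a union bound, with probability $1-o(1)$ every box satisfies $\Box(g)\le Q^{-1/9}$.

Finally, $MB=66\sigma^{-1}\log_2N$, so $\log(MB)=O(\Lambda^{-1}\log N)$. Since $kL_0=o(\Lambda)$, we have $(MB)^{L_0}\le Q^{1/9}$ for large $N$. Both hypotheses of Corollary~\ref{cor:criterion} hold, and $\TG(G)\le N^{5/k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:quasi}]
Take $k=\lceil5/\varepsilon\rceil$, $L=\lceil100L_0\rceil$, and $\delta=(\sigma/2)^L$. Then $q\ge1/\delta\ge2^{100J}$. Now $S$ is fixed and only $h$ is random.

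Fix a line box, and identify each $X_a$ with $\F_q$. The entries $v_j^\omega$ become nonconstant affine functions of $x=(x_a^0,x_a^1)_a\in\F_q^{2s}$. The function $v_j^\omega$ depends on exactly the variables $x_1^{\omega_1},\dots,x_s^{\omega_s}$. So entries that agree up to sign, as functions, have the same $\omega$. Choose representatives $\ell_1,\dots,\ell_d$ of the entries up to sign, where $d\le m2^s\le J$.

Call $x$ \emph{generic} if the values $\ell_i(x)$ are nonzero and distinct up to sign. At most a fraction $J^2/q$ of the points are not generic. At a generic point, each $\ell_i$ contributes to~\eqref{eq:box} a positive power of either $g(\ell_i(x))$ or its conjugate, and these contributions are independent. By~\eqref{eq:moments}, the mean of their product over $h$ is
\[ B^{-m2^s}(-\sigma)^{-d}\prod_{i=1}^d\big(1_S(\ell_i(x))-\sigma\big). \]
The constant in front has absolute value at most $1$. Therefore
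\[ \E_h\Box(g)\le\Big|\E_x\prod_{i=1}^d\big(1_S(\ell_i(x))-\sigma\big)\Big|+\frac{2J^2}{q}. \]

Write $x=x'+ux''$, with $x',x''\in\F_q^{2s}$ and $u\in\F_q$ independent and uniform. With probability at least $1-2J^2/q$, the point $x'$ is generic and none of the linear parts of the $\ell_i$ vanishes at $x''$. In that case the functions $u\mapsto\ell_i(x'+ux'')$ have degree one and are distinct up to sign. Applying~\eqref{eq:quasi} to them gives $\E_h\Box(g)\le\delta+4J^2/q$.

Each entry of the box is uniform on $\F_q$, so $p_o\le2J/q$ and $\sum_o(2p_o)^2\le8J^2/q$. Thus $\Box(g)$ exceeds its mean by $q^{-1/4}$ with probability at most $\exp(-\sqrt q/(4J^2))$. There are at most $Kq^{K(s+1)}\le q^{2J}$ line boxes. Since $q\ge2^{100J}$, a union bound gives one test function $h$ for which every line box satisfies
\[ \Box(g)\le\delta+4J^2/q+q^{-1/4}\le3\delta^{1/4}\le3(\sigma/2)^{25L_0}\le(\sigma/66)^{L_0}. \]
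With $M=33$, we have $MB=66/\sigma\le(2/\sigma)^7\le q^{1/k}$. Corollary~\ref{cor:criterion} gives $\TL(G)\le q^{5/k}\le q^\varepsilon$.
\end{IEEEproof}

\begin{remark}
For finite fields, the density assumption in Theorem~\ref{thm:main} is needed. If $q^m>|S_0|^n$, the expected number of nonzero words of $S_0^n$ in the kernel of a random $m\times n$ matrix is less than $1$. Taking the least such $m$ and letting $n\to\infty$ gives the Gilbert--Varshamov bound
\[ \TL(G)\ge q/(|S|+1). \]
At density at most $q^{-c}$, for a fixed $0<c\le1$, this is at least $q^{c/2}$ with high probability. At density $1/2$ it is $2-o(1)$.
\end{remark}

\section{Comparison with Shannon capacity and the theta function}

Every Cayley graph on $\F_q$ satisfies $\vartheta(G)\vartheta(\overline G)=q$~\cite{Lovasz}, and the bounds~\eqref{eq:GR} for $G$ and $\overline G$ also have product $q$. For a random Cayley graph of density $1/2$ over a prime field, $\vartheta(G)=q^{1/2+o(1)}$ with high probability~\cite{Bandeira}. Theorem~\ref{thm:main} shows that both bounds then exceed $\TL(G)$ by a factor $q^{1/2-o(1)}$.

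We give two further separations. Both use the following special case of Theorem~\ref{thm:quasi}. Put $L_q=\lfloor\frac18\log_2q\rfloor$, so that $q^{-1/4}\le4^{-L}$ and $q\ge4^L$ for every $L\le L_q$. Then, as $q\to\infty$,
\begin{equation}\label{eq:half}
S\text{ is }(\tfrac12,L_q,q^{-1/4})\text{-quasirandom}
\quad\Longrightarrow\quad
\TL\big(\Gamma(\F_q,S)\big)\le q^{(\log\log q)^{-1+o(1)}}.
\end{equation}

\subsection{An explicit graph and its complement}

The Paley graph and its complement both have linear capacity $\sqrt q$~\cite{GR}. Replacing $x$ by an irreducible even quadratic in its definition makes both capacities subpolynomial.

\begin{cor}
Let $q$ be odd, let $\nu\in\F_q$ be a nonsquare, and let $G=\Gamma(\F_q,S)$, where $S=\{x\ne0:x^2-\nu\text{ is a square}\}$. As $q\to\infty$,
\[ \max\{\TL(G),\TL(\overline G)\}\le q^{(\log\log q)^{-1+o(1)}}. \]
\end{cor}

\begin{IEEEproof}
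Let $\chi$ be the quadratic character. For $x\ne0$ we have $1_S(x)-\frac12=\frac12\chi(x^2-\nu)$. For $a\ne0$, the polynomial $(ax+b)^2-\nu$ is irreducible, and its roots $(-b\pm\sqrt\nu)/a$ determine $(a,b)$ up to a common sign. So for $\ell_1,\dots,\ell_m$ as in~\eqref{eq:quasi}, the polynomial $f=\prod_i(\ell_i^2-\nu)$ is squarefree of degree $2m$. Weil's bound~\cite[Theorem~5.41]{LN} gives $|\sum_x\chi(f(x))|\le(2m-1)\sqrt q$.

At most $m$ points are zeros of some $\ell_i$. The left side of~\eqref{eq:quasi}, with $\sigma=1/2$, is therefore at most
\[ 2^{-m}\big((2m-1)q^{-1/2}+2m/q\big)\le2q^{-1/2}. \]
Now~\eqref{eq:half} applies. For the complement, replace $\chi$ by $-\chi$.
\end{IEEEproof}

So linear codes achieve only $q^{o(1)}$ on each of these two channels separately, although the diagonal is a linear zero-error code of size $q$ for one joint use of the two.

\subsection{Self-complementary graphs over non-prime fields}

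A self-complementary Cayley graph on $\F_q$ has $\Theta(G)=\vartheta(G)=\sqrt q$~\cite{Lovasz}. When $q$ is prime, a linear code of length two attains this value~\cite{GR}. Among large fields with $q\equiv1\pmod4$, only prime fields have this property.

\begin{cor}
For every sufficiently large prime power $q\equiv1\pmod4$ that is not prime, there is a self-complementary Cayley graph $G$ on $\F_q$ with
\[ \TG(G)=\Theta(G)=\sqrt q\qquad\text{and}\qquad\TL(G)\le q^{(\log\log q)^{-1+o(1)}}. \]
\end{cor}

\begin{IEEEproof}
We first construct an additive map $\psi:\F_q\to\F_q$ such that $\psi^2=-1$ and
\begin{equation}\label{eq:psi}
|\{x:\psi(x)=ax\}|\le q^{2/3}\qquad\text{for every }a\in\F_q.
\end{equation}
Let $p$ be the characteristic, and choose $\iota\in\F_q$ with $\iota^2=-1$.

If $\F_p(\iota)\ne\F_q$, write $\F_q=V_+\oplus V_-$, where $V_\pm$ are $\F_p(\iota)$-subspaces of size at least $q^{1/3}$. Let $\psi$ act as $\pm\iota$ on $V_\pm$. The subgroup in~\eqref{eq:psi} meets at least one of $V_\pm$ trivially, which gives the bound.

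Otherwise $q=p^2$ and $\iota\notin\F_p$. Define an $\F_p$-linear map by $\psi(1)=1+\iota$ and $\psi(1+\iota)=-1$. Since $(1+\iota)^2=2\iota\ne-1$, this map is not multiplication by an element of $\F_q$. So the subgroup in~\eqref{eq:psi} is proper, and has size at most $p$.

The nonzero elements of $\F_q$ split into orbits $\{\pm x,\pm\psi(x)\}$ of size four. From each orbit, independently and uniformly, put one of the two pairs into $S$. Then $\psi$ is an isomorphism from $G=\Gamma(\F_q,S)$ to $\overline G$, and the subgroup $\{(x,\psi(x))\}$ is zero-error. Hence $\TG(G)=\Theta(G)=\sqrt q$.

Fix $\ell_1,\dots,\ell_m$ as in~\eqref{eq:quasi}, with $m\le L_q$ and $\sigma=1/2$. For $i>1$, each equation $\ell_1(x)=\pm\ell_i(x)$ has at most one solution. Each equation $\ell_1(x)=\pm\psi(\ell_i(x))$ has at most $q^{2/3}$ solutions, by~\eqref{eq:psi} and the substitution $y=\ell_i(x)$. So for all but at most $4L_qq^{2/3}$ points $x$, the value $\ell_1(x)$ is nonzero and its orbit contains no other $\ell_i(x)$. At these points the product in~\eqref{eq:quasi} has mean zero over the choice of $S$. The mean of the whole average therefore has absolute value at most $4L_qq^{-1/3}$.

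Changing the choice in one orbit changes the average by at most $4L_q/q$. By McDiarmid's inequality, it differs from its mean by more than $q^{-1/3}$ with probability at most $2\exp(-q^{1/3}/(2L_q^2))$. There are at most $L_qq^{2L_q}$ choices of the $\ell_i$. For large $q$, some $S$ is therefore $(\frac12,L_q,q^{-1/4})$-quasirandom, and~\eqref{eq:half} completes the proof.
\end{IEEEproof}

These graphs also show that $\TL$ cannot be replaced by $\TG$ in Theorem~\ref{thm:quasi}.

\begin{thebibliography}{99}

\bibitem{Shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, pp.~8--19, 1956.

\bibitem{Alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, pp.~301--310, 1998.

\bibitem{Lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~1--7, 1979.

\bibitem{Juhasz} F. Juh\'asz, ``The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs,'' \emph{Combinatorica}, vol.~2, pp.~153--155, 1982.

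\bibitem{Haemers} W. Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~231--232, 1979.

\bibitem{GR} V. Guruswami and A. Riazanov, ``Linear Shannon capacity of Cayley graphs,'' in \emph{Proc. IEEE ISIT}, 2021. arXiv:2009.05685.

\bibitem{CFGLS} A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol.~2, pp.~31--48, 1993.

\bibitem{BPZ} P. Buys, S. Polak, and J. Zuiddam, ``A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings,'' arXiv:2506.14654, 2025.

\bibitem{dBBZ} D. de Boer, P. Buys, and J. Zuiddam, ``The asymptotic spectrum distance, graph limits, and the Shannon capacity,'' arXiv:2404.16763, 2024.

\bibitem{AA} M. Aguiar and F. Ardila, ``Hopf monoids and generalized permutahedra,'' arXiv:1709.07504, 2017.

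\bibitem{BNS} L. Babai, N. Nisan, and M. Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, pp.~204--232, 1992.

\bibitem{VW} E. Viola and A. Wigderson, ``Norms, XOR lemmas, and lower bounds for polynomials and protocols,'' \emph{Theory Comput.}, vol.~4, pp.~137--168, 2008.

\bibitem{Nguyen} H. H. Nguyen, ``Towards breaking the half-barrier of local leakage-resilient Shamir's secret sharing,'' in \emph{Proc. CRYPTO}, 2024.

\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~69--87.

\bibitem{Fujishige} S. Fujishige, \emph{Submodular Functions and Optimization}, 2nd~ed. Elsevier, 2005.

\bibitem{Postnikov} A. Postnikov, ``Permutohedra, associahedra, and beyond,'' \emph{Int. Math. Res. Not.}, no.~6, pp.~1026--1106, 2009.

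\bibitem{Talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, pp.~445--446, 1986.

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen, ``Submodular function maximization via the multilinear relaxation and contention resolution schemes,'' \emph{SIAM J. Comput.}, vol.~43, pp.~1831--1879, 2014.

\bibitem{GT} B. Green and T. Tao, ``Linear equations in primes,'' \emph{Ann. of Math.}, vol.~171, pp.~1753--1850, 2010.

\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.

\bibitem{Bandeira} A. S. Bandeira, J. B{\l}asiok, D. Dmitriev, U. Faure, A. Kireeva, and D. Kunisky, ``The Lov\'asz number of random circulant graphs,'' arXiv:2502.16227, 2025.

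\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd~ed. Cambridge Univ. Press, 1997.

\end{thebibliography}

\end{document}
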